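# A Short Proof of the Lipschitz Dependence of Polyhedral Projections on the Data

Claude

*Autonomous unpublished manuscript*

Let $x_0$ be the point of least norm in a nonempty subset of a real Hilbert space defined by finitely many continuous linear equalities and inequalities. Daniel proved in 1974 that a sufficiently small perturbation of size $\epsilon$ in all the coefficients moves $x_0$ by $O(\epsilon)$, provided that the system remains consistent and that its explicit and implicit equalities, taken together, keep their rank. We give a short, self-contained proof. It uses only linear algebra, compactness in finite dimensions, and the first-order condition for a nearest point.

## 1. INTRODUCTION

When a point $f$ is approximated from a polyhedron whose coefficients are known only up to an error $\epsilon$, one would like the best approximation to be in error by $O(\epsilon)$ as well. Comparing the exact and perturbed polyhedra merely as sets gives in general only $O(\sqrt\epsilon)$. Daniel [6, Theorem 3.10] obtained the better estimate for consistent perturbations that preserve a certain rank, and it is this theorem that we reprove. As in [6], a translation lets us *take $f=0$*.

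The original proof has several stages. Hoffman's theorem [8] and the perturbation theory of [4] show that the two polyhedra are close; a Hölder estimate for the solutions follows; and the exponent is then raised to one by the analysis of quadratic programs in [5], whose extension to Hilbert space is indicated in [6] but not written out. Later work gives Lipschitz estimates for nonlinear programs under the Mangasarian–Fromovitz condition and a second-order condition ([11]; see [3, 7] for further developments). Bednarczuk and Rutkowski [2] treat polyhedral projections in Hilbert space under a constant rank condition on subfamilies of the active constraints. Daniel's hypothesis involves just one rank, and is a linear forerunner of the constraint qualifications of [1, 9].

An example in $\mathbf R^2$ shows what this hypothesis allows. For small $\epsilon\ge0$ consider
$$\xi_1\le0,\qquad -\xi_1-\epsilon\xi_2\le-\epsilon,\qquad \xi_2\le1,\qquad -\xi_2\le-1+\epsilon .$$
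The only solution is $(0,1)$. At $\epsilon=0$ all four constraints are implicit equalities, and their matrix has rank two for every $\epsilon$, so Daniel's theorem applies. Yet the Mangasarian–Fromovitz condition fails, the first two rows change rank, and for $\epsilon>0$ the Lagrange multiplier of the second constraint, for the objective $\frac12\|x\|^2$, is at least $1/\epsilon$.

Our proof avoids multipliers altogether. Let $x_\epsilon$ be the perturbed solution and put $w=x_\epsilon-x_0$. If $w$ were a feasible direction at $x_0$ and $-w$ a feasible direction at $x_\epsilon$, we should have $\langle x_\epsilon,w\rangle\le0\le\langle x_0,w\rangle$, and so $w=0$. We show that when $\|w\|$ is much larger than $\epsilon$, a vector near $w/\|w\|$ satisfies the right-hand inequality exactly and the left-hand one up to $O(\epsilon)$. This is already a contradiction. We need no Hoffman bound, no theorem of the alternative, and no preliminary Hölder estimate, nor even the convergence of $x_\epsilon$ to $x_0$.

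The individual devices are familiar. The separation of the implicit equalities and the rank hypothesis are Daniel's [4, 6], and Proposition 2.6 below is a one-sided form of the stability of generalized inverses at constant rank (compare [12]). Absorbing errors by moving toward a strictly feasible point is standard (see [10]), as is passing to limits of normalized differences of solutions (see [3]). What we offer is their combination into a direct proof.

## 2. APPROXIMATE OPTIMALITY IN THE PERTURBED PROBLEM

*Throughout, $X$ is a real Hilbert space.* Vector inequalities are read componentwise, and a scalar in such an inequality stands for a constant vector. We use the maximum norm on coordinate spaces; another choice would only change the constants. Let
$$C_\epsilon=\{x\in X\mid G_\epsilon x\le g_\epsilon,\ D_\epsilon x=d_\epsilon\},\tag{2.1}$$
where $G_\epsilon:X\to\mathbf R^m$ and $D_\epsilon:X\to\mathbf R^r$ are bounded linear operators. The data with subscript $0$ are fixed, and the subscript $\epsilon$ labels any data with
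$$\max\{\|G_\epsilon-G_0\|,\ \|g_\epsilon-g_0\|,\ \|D_\epsilon-D_0\|,\ \|d_\epsilon-d_0\|\}\le\epsilon.\tag{2.2}$$

Suppose that $C_0$ is nonempty, and split the inequalities $G_0x\le g_0$ into two blocks $A_0x\le a_0$ and $B_0x\le b_0$, either of which may be vacuous, so that
$$B_0x=b_0\ \text{ for all }x\in C_0,\qquad A_0\hat x<a_0\ \text{ for some }\hat x\in C_0.\tag{2.3}$$
This is always possible: put into the first block each inequality that is strict at some point of $C_0$, and average those points. (In [6] this condition is stated on the span of the rows of $G_0$ and $D_0$. That is equivalent, since projecting onto the span changes neither $G_0x$ nor $D_0x$.) Splitting $G_\epsilon$ and $g_\epsilon$ in the same way, we assume that
$$C_\epsilon\neq\emptyset,\qquad \operatorname{rank}\begin{pmatrix}B_\epsilon\\ D_\epsilon\end{pmatrix}=\operatorname{rank}\begin{pmatrix}B_0\\ D_0\end{pmatrix}.\tag{2.4}$$
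We denote by $x_\epsilon$ the point of least norm in $C_\epsilon$. Nonemptiness is implicit in [6], where $x_\epsilon$ is assumed to exist.

Write each equation as two opposite inequalities and add these to the block $B_\epsilon$. This affects neither the sets, nor the size of the perturbation, nor the ranks in (2.4), and (2.3) still holds. Hence *in the proofs we take $D_\epsilon$ to be absent, so that $\operatorname{rank}B_\epsilon=\operatorname{rank}B_0$.* Constants, including those implied by $O(\epsilon)$ and by "small $\epsilon$," depend only on the unperturbed data and $\hat x$.

Call the index $i$ *active at* $x_\epsilon$ if $(G_\epsilon x_\epsilon)_i=(g_\epsilon)_i$. For every $\epsilon\ge0$ and $y\in X$,
$$(G_\epsilon y)_i\le0\ \text{ for all $i$ active at }x_\epsilon\quad\Longrightarrow\quad\langle x_\epsilon,y\rangle\ge0,\tag{2.5}$$
because $x_\epsilon+\tau y$ then lies in $C_\epsilon$ for small $\tau>0$. The rank hypothesis enters only through the following fact.

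**PROPOSITION 2.6.** *Under (2.1)–(2.4) there is a $\gamma>0$ with the following property. If $\epsilon\le\gamma$, $\delta\ge0$, and $B_\epsilon z\le\delta$, then there is a $v\in X$ with $B_\epsilon v=B_\epsilon z$ and $\|v\|\le\delta/\gamma$.*

*Proof.* Let $V=(\ker B_0)^\perp$, a space of dimension $\operatorname{rank}B_0$. If $V=\{0\}$, then $B_\epsilon=0$ and $v=0$ will do, so suppose $V\ne\{0\}$.

If $v\in V$ and $B_0v\le0$, then $\hat x+\tau v\in C_0$ for small $\tau>0$. By (2.3) this forces $B_0v=0$, and hence $v=0$. Thus $\max_i(B_0v)_i$ is positive on the compact unit sphere of $V$; call its minimum there $2\gamma$. For $\epsilon\le\gamma$ we obtain
$$\max_i\,(B_\epsilon v)_i\ge\gamma\|v\|\qquad\text{for all }v\in V.$$
In particular $B_\epsilon$ is injective on $V$, and equality of the ranks gives $B_\epsilon V=B_\epsilon X$. Choose $v\in V$ with $B_\epsilon v=B_\epsilon z$. Then $\gamma\|v\|\le\delta$. Q.E.D.

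We can now test the perturbed solution against directions described by the *unperturbed* operators, at a cost of only $O(\epsilon)$.

**PROPOSITION 2.7.** *Under (2.1)–(2.4) there is a constant $c_1$ such that, for small $\epsilon$,*
$$\langle x_\epsilon,u\rangle\le c_1\epsilon\|u\|$$
*whenever $B_0u\le0$ and $(G_0u)_i\ge0$ for all $i$ active at $x_\epsilon$.*

*Proof.* We may take $\|u\|=1$. Fix $h>0$ with $A_0\hat x\le a_0-2h$. We have
$$B_\epsilon(x_\epsilon-\hat x)\le b_\epsilon-B_\epsilon\hat x\le(1+\|\hat x\|)\epsilon,\qquad B_\epsilon u\le\epsilon .$$
Apply Proposition 2.6 to $x_\epsilon-\hat x$ and to $u$. Adding the first resulting vector to $\hat x$ and subtracting the second from $u$, we get
$$p=\hat x+O(\epsilon)\ \text{ with }\ B_\epsilon p=B_\epsilon x_\epsilon,\qquad u'=u+O(\epsilon)\ \text{ with }\ B_\epsilon u'=0 .$$
For small $\epsilon$ we have $A_\epsilon p\le a_\epsilon-h$. Hence $p\in C_\epsilon$, and so $\|x_\epsilon\|\le\|p\|=O(1)$.

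Since $A_\epsilon u'=A_0u+O(\epsilon)$, there is a constant $K>0$ such that each row $i$ of $A_\epsilon$ active at $x_\epsilon$ satisfies $(A_\epsilon u')_i\ge-Kh\epsilon$. The same rows satisfy $(A_\epsilon(p-x_\epsilon))_i\le-h$. Therefore
$$y=K\epsilon\,(p-x_\epsilon)-u'$$
has $(A_\epsilon y)_i\le0$ in these rows, and also $B_\epsilon y=0$. By (2.5), $\langle x_\epsilon,y\rangle\ge0$. As $y=-u+O(\epsilon)$ and $\|x_\epsilon\|=O(1)$, the assertion follows. Q.E.D.

## 3. THE LIPSCHITZ ESTIMATE

It remains to find a direction close to that of $x_\epsilon-x_0$ to which both (2.5) at $x_0$ and Proposition 2.7 apply. In finite dimensions any limit of normalized differences along a suitable sequence serves. In general we pass to the limit only in the finitely many coordinates on which the unperturbed constraints depend.

**THEOREM 3.1** (Daniel [6, Theorem 3.10]). *Let $X$ be a real Hilbert space, and let $C_0$ be a nonempty set of the form (2.1), with its inequalities split as in (2.3). There are positive constants $c$ and $\epsilon_0$ such that, for every perturbation satisfying (2.2) and (2.4) with $\epsilon\le\epsilon_0$, the points of least norm in $C_\epsilon$ and $C_0$ satisfy*
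$$\|x_\epsilon-x_0\|\le c\epsilon .$$

*Proof.* Otherwise there are such perturbations $(G_k,g_k)$, with $\epsilon_k\le1/k$, whose solutions $x_k$ satisfy $t_k=\|x_k-x_0\|>k\epsilon_k$. Introduce the unit vectors $w_k=(x_k-x_0)/t_k$ and the slacks
$$s_0=g_0-G_0x_0\ge0,\qquad s_k=g_k-G_kx_k\ge0 .$$
Then
$$s_0-s_k=G_k(x_k-x_0)+(G_k-G_0)x_0+(g_0-g_k).$$
Dividing by $t_k$, and using $\epsilon_k/t_k\to0$ and $\|G_k-G_0\|\to0$, we find that
$$G_0w_k-(s_0-s_k)/t_k\to0.\tag{3.2}$$

Let $P$ be the orthogonal projection onto the finite dimensional space $(\ker G_0)^\perp$, so that $G_0P=G_0$. Pass to a subsequence along which $Pw_k$ converges, say to $v$, and the set $I$ of indices active at $x_k$ is constant. Put $u_k=w_k+(v-Pw_k)$. Then $\|u_k-w_k\|\to0$, and by (3.2),
$$G_0u_k=G_0v=\lim_{j}\,(s_0-s_j)/t_j\qquad\text{for every }k.$$

If $i$ is active at $x_0$, then $(s_0)_i=0$, so $(G_0u_k)_i\le0$. Hence $\langle x_0,u_k\rangle\ge0$ by (2.5). Also $B_0u_k\le0$, since every row of $B_0$ is active at $x_0$.

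If $i\in I$, then $(s_j)_i=0$ for every $j$ in the subsequence, so $(G_0u_k)_i\ge0$. Proposition 2.7 now gives $\langle x_k,u_k\rangle\le c_1\epsilon_k\|u_k\|$ for large $k$.

Subtracting the two inequalities for the inner products and dividing by $t_k$ yields
$$\langle w_k,u_k\rangle\le c_1\|u_k\|\,\epsilon_k/t_k .$$
The left side tends to $1$ and the right side to $0$, a contradiction. Q.E.D.

The theorem also covers the projection of a moving point $f_\epsilon$ with $\|f_\epsilon-f_0\|\le\epsilon$. Translation replaces $g_\epsilon$ and $d_\epsilon$ by $g_\epsilon-G_\epsilon f_\epsilon$ and $d_\epsilon-D_\epsilon f_\epsilon$, which preserves (2.3) and (2.4) and keeps the perturbation of order $\epsilon$. As in [6], each perturbed problem is compared with one fixed problem, and the constant $c$ is not computed.

Neither part of (2.4) can be omitted. The system $\xi\le0$, $-\xi\le-\epsilon$ has constant rank but no solution for $\epsilon>0$. The system $\xi_1\le0$, $-\xi_1+\epsilon\xi_2\le-\epsilon$ is always consistent, but its rank jumps, and its solution of least norm jumps from $(0,0)$ to $(0,-1)$.

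## REFERENCES

1. R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva, Two new weak constraint qualifications and applications, *SIAM J. Optim.* **22** (2012), 1109–1135.
2. E. M. Bednarczuk and K. E. Rutkowski, On Lipschitz continuity of projections onto polyhedral moving sets, arXiv:1909.13715.
3. J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems," Springer, New York, 2000.
4. J. W. Daniel, On perturbations in systems of linear inequalities, *SIAM J. Numer. Anal.* **10** (1973), 299–307.
5. J. W. Daniel, Stability of the solution of definite quadratic programs, *Math. Programming* **5** (1973), 41–53.
6. J. W. Daniel, The continuity of metric projections as functions of the data, *J. Approximation Theory* **12** (1974), 234–239.
7. H. Gfrerer and D. Klatte, Lipschitz and Hölder stability of optimization problems and generalized equations, *Math. Programming* **158** (2016), 35–75.
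8. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
9. A. Y. Kruger, L. Minchenko, and J. V. Outrata, On relaxing the Mangasarian–Fromovitz constraint qualification, *Positivity* **18** (2014), 171–189.
10. S. M. Robinson, Stability theory for systems of inequalities. Part I: Linear systems, *SIAM J. Numer. Anal.* **12** (1975), 754–769.
11. S. M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, *Math. Programming Stud.* **19** (1982), 200–221.
12. P.-Å. Wedin, Perturbation theory for pseudo-inverses, *BIT* **13** (1973), 217–232.
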